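\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumptions}{Assumptions}
\newtheorem{example}{Example}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\X}{\mathbf X}
\newcommand{\Z}{\mathbf Z}
\newcommand{\D}{\mathbf D}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}

\title{Gene Regulatory Network Inference\\ when Dropouts Share a Hidden Cause}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeros in single-cell RNA sequencing data may be biological or technical. Dai et al.\ (2024)
proved that conditional independence (CI) among true expressions can be tested after deleting
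the cells in which a conditioning gene reads zero, provided that each dropout is caused only by
its own gene. Cells also differ in sequencing depth and capture efficiency, and such a shared
cause can make this test reject every true CI relation. We extend their theorem to dropouts
that depend on the gene's expression and on a hidden cell-level factor, which may be continuous
and multidimensional. The law of the factor, the detection curves and the network are unknown.
If the curves of different genes overlap in a sense satisfied by standard models, and Markov
blankets contain at most a fixed fraction of the genes, then the data determine weights that
remove the factor exactly. The reweighted test recovers the CI relations under the same
observability condition as before. If the best sequenced cells have arbitrarily few dropouts,
the whole distribution of true expressions is identified, even when an unknown subset of genes
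has an arbitrary joint dropout mechanism. We also show that overlap cannot be replaced by
completeness of each gene's curves for any finite number of genes, and that with infinitely many
genes the curves may have any form, as long as they recur.
\end{abstract}

\section{Introduction}

A gene regulatory network describes how the expression levels $\Z=(Z_1,\dots,Z_p)$ of $p$ genes
cause one another. Constraint-based methods learn it from the CI relations of $\Z$
\cite{spirtes}. Single-cell sequencing reports a vector $\X$ in which some entries of $\Z$ have
been replaced by zero. These \emph{dropouts} cannot be told apart from genes that are off.

Dai et al.\ \cite{dai} showed that the CI relations survive: it is enough to discard, in each
test, the cells where a conditioning gene reads zero. Their proof uses the assumption that the
dropout of a gene has no cause other than the expression of that gene. However, the fraction of
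detected genes varies widely between cells for technical reasons \cite{finak,hicks}. A poorly
sequenced cell loses many genes at once, especially weakly expressed ones. The quality of the
cell is thus a hidden cause of all dropouts, and its effect depends on expression.

Two lines of work bear on this problem. The first concerns missing data. Test-wise deletion was
studied in \cite{strobl,tu}, and \cite{qiao} allows a variable to mask itself when its
missingness has no other cause. Xie et al.\ \cite{xie} allow hidden causes of missingness but
exclude self-masking given those causes. Phung et al.\ \cite{phung} treat ambiguous zeros using
an observed proxy for each dropout indicator. The second line concerns graphical models with a
global hidden variable. It covers hidden variables with finitely many values
\cite{anand12,gordon,mazaheri} and linear models \cite{frot}. We know of no result that combines
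self-masking, ambiguous zeros and a continuous hidden cause of dropouts without a parametric
model.

Can the CI relations be recovered in that setting? We add a hidden factor to the model of
\cite{dai} (\S\ref{sec:model}). Deletion then fails, but a reweighted deletion test is exact,
and its weights are determined by the law of $\X$ (\S\ref{sec:main}). We then examine the
assumptions and allow dropouts to be caused by other genes (\S\ref{sec:assumptions}).

\paragraph{Contributions.}
\textbf{1)} Theorem~\ref{thm:main} extends Theorem~1 of \cite{dai} to dropouts with a hidden
common cause. It needs no control genes and no genericity, and expressions may be discrete or
continuous.
\textbf{2)} Theorem~\ref{thm:impossible} shows that its overlap condition cannot be weakened to
completeness. Theorem~\ref{thm:infinite} dispenses with overlap when there are infinitely many
genes.
\textbf{3)} Theorem~\ref{thm:arbitrary} allows arbitrary dropout mechanisms on an unknown subset
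of genes. Under a saturation condition it identifies the entire law of $\Z$.

\section{A Model with a Hidden Technical Factor and Motivation of the Approach}
\label{sec:model}

\subsection{Warmup: Deletion without a Hidden Factor}

Let $D_v\in\{0,1\}$ indicate that gene $v$ drops out. We observe $X_v=(1-D_v)Z_v$ and write
$R_v=\one(X_v=0)$. Throughout, $i\ne j$ and $S\subseteq[p]\setminus\{i,j\}$, and we abbreviate
unions of genes as $iS$ and $ijS$. Theorem~1 of \cite{dai} states that
\begin{equation}\label{eq:dai}
Z_i\indep Z_j\mid \Z_S\quad\Longleftrightarrow\quad X_i\indep X_j\mid \Z_S,\R_S=\mathbf 0 .
\end{equation}
It assumes a causally sufficient and faithful acyclic model in which dropouts do not affect
expression and dependence remains visible after deletion. It also assumes that $Z_v$ is the only
possible parent of $D_v$. This last condition is called (A3) there, and it is the one we weaken.

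\subsection{Dropouts with a Hidden Common Cause}

Let $U$ be an unobserved technical state of the cell, with law $\mu$ on a standard Borel space.
Given $(\Z,U)$, the dropouts are independent and
\begin{equation}\label{eq:model}
\Pr(D_v=0\mid\Z,U)=\pi_v(Z_v,U)
\end{equation}
for measurable functions $\pi_v$. We call $\pi_v(z,\cdot)$ a \emph{detection curve}. A
\emph{model} consists of the law of $\Z$, the law $\mu$ and the curves. A value $z\neq0$ is
\emph{detectable} if its curve is not identically zero. For such $z$ put
\[
c_v(z)=\|\pi_v(z,\cdot)\|_{L^\infty(\mu)},\qquad \bar\pi_v(z,\cdot)=\pi_v(z,\cdot)/c_v(z).
\]
So $c_v(z)$ is the detection probability in the most favourable cells.

Let $\nu_v$ be the law of $X_v$ restricted to nonzero values, and let
$\nu_A=\bigotimes_{v\in A}\nu_v$. Let $T_A$ be the density of $\X_A$ on nonzero values, and $P_A$
the density of $\Z_A$ on detectable values, both with respect to $\nu_A$. Under assumption (B2)
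below they exist and are positive almost everywhere. When $U\indep\Z$,
\begin{equation}\label{eq:tables}
T_A(z_A)=m_A(z_A)\,P_A(z_A)\prod_{v\in A}c_v(z_v),\qquad
m_A(z_A)=\int\prod_{v\in A}\bar\pi_v(z_v,u)\,\mu(du).
\end{equation}
For $A=\emptyset$ all three functions equal $1$. The factor $m_A$ is the obstacle, since in
general it is not a product over genes.

Let $\X^\circ$ denote the readings that would result if each gene were detected independently
with probability $c_v(Z_v)$. This mechanism satisfies (A3). By \eqref{eq:tables}, the density of
$\X_A^\circ$ on nonzero values is
\[
T_A^\circ=T_A/m_A .
\]
By inclusion--exclusion, these densities determine the whole law of $\X^\circ$.

\subsection{Standard Technical Models as Instances}\label{sec:examples}

Let $\cH_v\subseteq L^\infty(\mu)$ be the space of functions
\[
a+\int g(z)\,\bar\pi_v(z,\cdot)\,\nu_v(dz),\qquad a\in\mathbb R,\quad g\in L^1(\nu_v).
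\]
For a set $K$ of genes, let $\cH_K$ be the linear span of the products $\prod_{v\in K}h_v$ with
$h_v\in\cH_v$. Every element of $\cH_K$ is a function of $U$ with an unbiased estimator based on
$\X_K$ (Lemma~\ref{lem:condition}). A subspace of $L^\infty(\mu)$ is \emph{complete} if no
nonzero element of $L^1(\mu)$ is orthogonal to it. Disjoint sets $K$ and $L$ \emph{overlap} if
$\cH_K\cap\cH_L$ is complete.

\begin{example}[No hidden factor]
If $U$ is constant, the constants form a complete space, so any two genes overlap. This is the
dropout mechanism of \cite{dai}.
\end{example}

\begin{example}[Sequencing depth]\label{ex:depth}
Let $\pi_v(z,u)=b_v(z)F(\lambda_v(z),u)$, with arbitrary gene-specific functions $\lambda_v$ and
$0<b_v\le1$. Take $F(t,u)=1-e^{-tu}$ (Poisson) or $F(t,u)=tu/(1+tu)$ (logistic or
Michaelis--Menten) with $t,u>0$, or take $F(t,u)=\Phi(t+u)$ (probit). Suppose that for two genes
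the images of $\nu_v$ under $\lambda_v$ both dominate Lebesgue measure on a common bounded
interval. Both spaces $\cH_v$ then contain $\int_BF(t,\cdot)\,dt$ for every Borel subset $B$ of
that interval. If $\phi$ is orthogonal to these functions and to $1$, the analytic function
$t\mapsto\int F(t,u)\phi(u)\,\mu(du)$ vanishes identically. Uniqueness of the Laplace, Stieltjes
or Gauss transform gives $\phi=0$. So the two genes overlap, for every $\mu$.
\end{example}

\begin{example}[Molecule capture with several factors]\label{ex:capture}
Let $Z_v$ have support $\mathbb N_0$, and let $U$ range over a bounded subset of $\mathbb R^d$.
Let $\pi_v(z,u)=b_v(z)\{1-(1-\beta_v(u))^z\}$, where the capture rate $\beta_v(u)\in(0,1]$ is
affine in $u$. Then $\cH_v$ contains all polynomials in $\beta_v$. If any $d$ of the gradients
$\nabla\beta_v$ are linearly independent, then $\cH_K$ contains all polynomials in $u$ whenever
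$|K|=d$. So any two disjoint sets of $d$ genes overlap.
\end{example}

Our results use only overlap. They do not require knowing which family the curves come from.

\subsection{Motivation: One Gene Can Stand in for Another}

Suppose that expressions are discrete and that $Z_k$ is independent of $(Z_i,Z_j)$. Suppose also
that some statistic $f(X_k)$ has the same conditional mean given $U$ as $\one(X_i=a)$. For
detectable $a$ and $b$,
\[
\frac{\Pr(X_i=a,X_j=b)}{\E[f(X_k)\one(X_j=b)]}
=\frac{\Pr(Z_i=a,Z_j=b)}{\Pr(Z_i=a)\Pr(Z_j=b)},
\]
because the technical term $\E[\pi_i(a,U)\pi_j(b,U)]$ cancels. Such an $f$ is a bridge function,
as in proximal causal inference \cite{miao}. In a connected network, however, there may be no
independent gene $k$, and neither the network nor $f$ is known. The next section shows that
sparsity makes up for this.

\section{Causal Discovery in the Presence of a Hidden Technical Factor}\label{sec:main}

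\begin{assumptions}
Fix integers $\Delta\ge0$, $q\ge1$ and $r\ge0$.
\begin{enumerate}[label=(B\arabic*),itemsep=1pt]
\item $U\indep\Z$, and the dropouts are independent given $(\Z,U)$ and follow \eqref{eq:model}.
\item The law of $\Z$ has the same null sets as the product of its marginals. Each curve is
identically zero or strictly positive. Each gene takes a detectable value with positive
probability.
\item $\Z$ is globally Markov with respect to some undirected graph $H$ of maximum degree at
most $\Delta$.
\item Outside some set of at most $r$ \emph{exceptional} genes, any two disjoint sets of $q$
genes overlap.
\item If $Z_i\not\indep Z_j\mid\Z_S$, then $P_{ijS}P_S\ne P_{iS}P_{jS}$ on a set of positive
$\nu_{ijS}$-measure.
\end{enumerate}
\end{assumptions}

Neither $H$ nor the exceptional set is known. For an acyclic network, one can take $H$ to be the
moral graph, and $\Delta$ then bounds the sizes of the Markov blankets. Assumption (B5) says that
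dependence shows at detectable values. It is automatic when all values are detectable. When $U$
is constant it is equivalent to \eqref{eq:dai}, so it follows from the assumptions of \cite{dai}.

\subsection{Conditional Independence after Deletion and Reweighting}

We first record what the hidden factor does to deletion. All proofs are in
Appendix~\ref{app:proofs}.

\begin{proposition}[Deletion rejects every true independence]\label{prop:bias}
Assume (B1) and (B2). Suppose that $U$ is real and not almost surely constant, and that the
curves of detectable values are strictly increasing. Then $Z_i\indep Z_j\mid\Z_S$ implies
$X_i\not\indep X_j\mid\Z_S,\R_S=\mathbf0$.
\end{proposition}

The bias would disappear if we could divide by $m_A$. The main theorem says that the data
determine $m_A$.

\begin{theorem}[Correct CI relations under a hidden factor]\label{thm:main}
Assume (B1)--(B4). Suppose that $p\ge q(4\Delta+3)$ if $r=0$, and that
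$p\ge q(4\Delta+3)+2r+2\Delta$ if $r>0$.
\begin{enumerate}[label=(\alph*)]
\item Every model that satisfies (B1)--(B4) and gives the same law of $\X$ has the same function
$m_A$, $\nu_A$-almost everywhere, for every $A\subseteq[p]$. For this it suffices that the two
laws agree on all sets of at most $(3q+1)(2\Delta+1)$ genes. In particular, the law of $\X$
determines the law of $\X^\circ$.
\item If (B5) also holds, then for all $i,j,S$,
\begin{equation}\label{eq:test}
Z_i\indep Z_j\mid\Z_S\quad\Longleftrightarrow\quad
T^\circ_{ijS}\,T^\circ_S=T^\circ_{iS}\,T^\circ_{jS}\quad\text{almost everywhere.}
\end{equation}
\end{enumerate}
\end{theorem}

If $U$ is constant, then $m_A\equiv1$ and \eqref{eq:test} is \eqref{eq:dai}. With $q=1$ and
$r=0$, each Markov blanket may contain almost a quarter of all genes. For fixed $q$ and $\Delta$,
almost half of the genes may be exceptional. Part (a) uses neither faithfulness nor acyclicity.
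It also extracts all the available information about $\Z$: by \eqref{eq:tables}, any change in
the law of $\Z$ and the $c_v$ that preserves the law of $\X^\circ$ preserves that of $\X$.

The proof conditions on nonzero readings that separate three sets of genes. These sets are then
independent given $U$, and a uniqueness lemma recovers $U$ under a tilted law. The local
solutions are matched through the normalized curves, and the tilt is then removed. Gordon et al.\
\cite{gordon} use this outline for a finite hidden class and a known graph. Uniqueness from three
views goes back to Kruskal \cite{kruskal} and Allman et al.\ \cite{allman}. The continuous
version of Hu and Schennach \cite{hu} also requires an injective operator between two observed
views, which fails here even when $U$ is constant. We therefore prove a version based on overlap
(Lemma~\ref{lem:three}). It is an infinite-dimensional form of the symmetrization used in tensor
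methods \cite{anand14}.

\subsection{Causal Discovery with the Reweighted Test}

\begin{definition}[Reweighted test-wise deletion]
Choose any model that satisfies (B1)--(B4) and reproduces the law of $\X$, and compute its
functions $m_A$. To obtain $T_A^\circ$, delete the cells with a zero in $A$ and give the others
the weight $1/m_A(\X_A)$. Answer each query of a constraint-based algorithm by the right side of
\eqref{eq:test}.
\end{definition}

Under the assumptions of Theorem~\ref{thm:main}, the answers do not depend on the chosen model
and are the true CI relations. If $\Z$ is Markov and faithful to a directed acyclic graph, the PC
algorithm \cite{spirtes} therefore returns its Markov equivalence class.

\section{On the Assumptions of the Model}\label{sec:assumptions}

\subsection{The Roles of Sparsity and Overlap}

Dai et al.\ need no bound on the degree. Once a hidden factor is allowed, some bound is
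necessary. For $q=1$ and $r=0$, the number of genes in Theorem~\ref{thm:main} is optimal up to a
factor of four.

\begin{proposition}[Sparsity is needed]\label{prop:sparse}
Let $q=1$, $r=0$ and $2\le p\le\Delta+1$. There are two models satisfying (B1)--(B5), with the
same law of $\X$, such that every CI relation holds in one and none holds in the other.
\end{proposition}

One might hope to replace overlap by completeness of each $\cH_v$. This fails however many genes
there are.

\begin{theorem}[Completeness is not enough]\label{thm:impossible}
For every $p\ge2$ there are two models with the same law of $\X$ and the following properties.
Both satisfy (B1)--(B3) with $\Delta=1$, and (B5). In both, $U$ is uniform on $[0,1]$, the curves
are strictly increasing polynomials, and every $\cH_v$ is complete. In one model all genes are
independent, and in the other $Z_1$ and $Z_2$ are dependent.
\end{theorem}

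This obstruction disappears with infinitely many genes, if each curve nearly recurs in other
genes. The factor can then be read off each cell, as in item response theory \cite{ellis}.

\begin{theorem}[Curves of arbitrary form]\label{thm:infinite}
Let there be countably infinitely many genes, with values in $\mathbb N_0$. Assume (B1) and the
following.
\begin{enumerate}[label=(C\arabic*),itemsep=1pt]
\item The law of $Z_v$ given all other genes depends only on its neighbours in a graph of bounded
degree. It gives each $z\ge1$ probability at least $\varepsilon_z>0$, uniformly in $v$.
\item All curves with $z\geq1$ are strictly positive, and $\inf_v\pi_v(1,u)>0$ for every $u$.
\item For every $v$ and $z\ge1$ there are distinct genes $k_1,k_2,\dots$ with
$\pi_{k_n}(z,U)\to\pi_v(z,U)$ in probability.
\end{enumerate}
Then any two such models with the same law of $\X$ have the same $m_A$ for every finite $A$.
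Under (B5), \eqref{eq:test} holds for all $i,j$ and all finite $S$.
\end{theorem}

Since $L^1(\mu)$ is separable, (C3) holds almost surely if the genes draw their families of
curves independently from any common distribution.

\subsection{Dropouts Caused by Other Genes}

Without (A3), Dai et al.\ show that deletion may leave spurious edges, and that CI tests cannot in
general distinguish $Z_i\to D_j$ from $Z_i\to Z_j$. Variation between cells can resolve this
ambiguity. Consider the following assumptions.
\begin{enumerate}[itemsep=1pt]
\item[(B1$'$)] $U\indep\Z$. Let $I$ be the exceptional set of (B4). Given $(\Z,U)$, the vector
$\D_I$ and the variables $D_v$, $v\notin I$, are independent. The latter follow
\eqref{eq:model}. The law of $\D_I$ is an arbitrary function of $(\Z_I,U)$.
\item[(B6)] Saturation: $\operatorname*{ess\,inf}_u\Pr(\X\ne\Z\mid U=u)=0$.
\end{enumerate}
So the dropouts in $I$ may depend on each other and on the expression of all genes in $I$. The
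conditions in (B2) on curves and detectable values now concern only genes outside $I$. Saturation
holds in Example~\ref{ex:depth} when $b_v\equiv1$ and the depth is unbounded above.

\begin{theorem}[Identification of the true distribution]\label{thm:arbitrary}
Let $p\ge q(4\Delta+3)+2r(2\Delta+1)+4\Delta^2+1$. Any two models that satisfy (B1$'$),
(B2)--(B4) and (B6), and give the same law of $\X$, have the same law of $\Z$.
\end{theorem}

In particular, the probabilities of biological zeros and all CI relations are identified, without
(B5). The argument is a form of identification at infinity \cite{heckman} in which the variable
that tends to infinity is itself hidden.

\section{Conclusion and Discussion}

A hidden cause of dropouts can destroy every CI relation that deletion would otherwise preserve.
Under overlap and sparsity its effect is identified and can be divided out. Under saturation, the
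variation between cells also identifies the true distribution.

These results concern population distributions. We give no convergence rates, efficient algorithm
or experiments, and estimating $m_A$ is likely to be ill-posed when $U$ is continuous. We add the
positivity assumption (B2), which \cite{dai} does not need in this form. We keep their assumption
that nonzero readings are exact, and we require the technical factor to be independent of
expression.

\appendix
\section{Proofs of Main Results}\label{app:proofs}

Primes denote the objects of a second model. A function $h$ of $U$ is \emph{reproduced} by a
variable $Y$ if $h=\E[f(Y)\mid U]$ for some $f$ such that $\E[|f(Y)|\mid U]$ is bounded.

We will use the fact that a complete space generates the whole $\sigma$-algebra, up to null sets.
Indeed, if it generates $\mathcal G$, then $\phi-\E[\phi\mid\mathcal G]$ is orthogonal to it for
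every $\phi\in L^1$. A complete space is also dense in $L^2$, and it remains complete under an
equivalent probability measure.

\subsection{Two Lemmas}

\begin{lemma}[Conditioning on nonzero readings]\label{lem:condition}
Assume (B1) and (B2), and let $W\subseteq[p]$. For $\nu_W$-almost every $z_W$, the following hold
conditionally on $\X_W=z_W$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $\Z$ and $U$ are independent. The law of $\Z$ is its law given $\Z_W=z_W$. The law $\rho$
of $U$ is proportional to $b\mu$, where $b=\prod_{w\in W}\bar\pi_w(z_w,\cdot)>0$. The dropout
mechanism outside $W$ is unchanged.
\item If $K\cap W=\emptyset$, every element of $\cH_K$ is reproduced by $\X_K$.
\end{enumerate}
The same holds under (B1$'$) when $W$ and $K$ are disjoint from $I$.
\end{lemma}

\begin{proof}
The condition says that $\Z_W=z_W$ and $\D_W=\mathbf0$. Given $(\Z,U)$, the second event is
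independent of the other dropouts and has probability $\prod_{w\in W}\pi_w(z_w,U)$. Bayes' rule
gives (i).

The space $\cH_K$ is spanned by the functions
$h=\prod_{v\in A}\int g_v(z)\bar\pi_v(z,\cdot)\,\nu_v(dz)$ with $A\subseteq K$. For almost every
$z_W$, the conditional density $P(z_A\mid z_W)=P_{A\cup W}/P_W$ is positive almost everywhere.
Put
\[
f(\X_K)=\frac{1}{P(\X_A\mid z_W)}\prod_{v\in A}\frac{g_v(X_v)}{c_v(X_v)}
\]
if all entries of $\X_A$ are nonzero, and $f=0$ otherwise. By (i), $\E[f\mid U]=h$ and
$\E[|f|\mid U]\le\prod_{v\in A}\|g_v\|_1$.
\end{proof}

\begin{lemma}[Three views]\label{lem:three}
Let $Y_1,Y_2,Y_3$ be independent given $U\sim\rho$. Suppose that the space $\cH$ of functions
reproduced by both $Y_1$ and $Y_2$ is complete, and that the space of functions reproduced by
$Y_3$ is complete. Suppose that the law of $(Y_1,Y_2,Y_3)$ has a second representation with these
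properties, through $U'\sim\rho'$. Then there is a unitary map $J:L^2(\rho)\to L^2(\rho')$ that
restricts to an algebra isomorphism $L^\infty(\rho)\to L^\infty(\rho')$, preserves integrals and
$L^\infty$ norms, and satisfies
\[
J\,\E[f(Y_l)\mid U]=\E[f(Y_l)\mid U']\qquad\text{for all bounded $f$ and } l=1,2,3.
\]
\end{lemma}

\begin{proof}
Write $E_lf=\E[f(Y_l)\mid U]$, and define $E_l'$ in the same way from $U'$. If the $f_l(Y_l)$ and
their product are integrable, then
\begin{equation}\label{eq:moment}
\int E_1f_1\cdot E_2f_2\cdot E_3f_3\,d\rho=\E\prod_{l=1}^3f_l(Y_l)
=\int E_1'f_1\cdot E_2'f_2\cdot E_3'f_3\,d\rho'.
\end{equation}
In each use below, every $f_l$ is integrable, and in one of the two representations at least two
of the $|f_l|$ have bounded conditional means. So the product is integrable. Omitted factors
equal $1$.

\emph{Step 1: construction of $J$.} Let $h=E_1f_1=E_2f_2\in\cH$. Let $g'=E_3'f_3$ be reproduced
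by $Y_3$ in the second representation. By \eqref{eq:moment},
\[
\int(E_1'f_1-E_2'f_2)\,g'\,d\rho'=\int(h-h)\,E_3f_3\,d\rho=0 .
\]
The functions $g'$ form a complete space, so $E_1'f_1=E_2'f_2$. Call this function $Jh$. Holding
one of $f_1,f_2$ fixed shows that it does not depend on the choice of the other. So $J$ is well
defined and linear, and $J1=1$. By \eqref{eq:moment} again,
\[
\int(Jh)^2\,d\rho'=\E[f_1(Y_1)f_2(Y_2)]=\int h^2\,d\rho .
\]
Hence $J$ extends to an isometry on $L^2(\rho)$. Exchanging the representations gives an isometry
$J'$ in the other direction. For $h'=E_2'f_2'\in\cH'$,
\[
\int Jh\cdot h'\,d\rho'=\E[f_1(Y_1)f_2'(Y_2)]=\int h\cdot J'h'\,d\rho .
\]
So $J^*=J'$ is also an isometry, and $J$ is unitary. It preserves integrals because $J1=1$.

\emph{Step 2: conditional means.} Fix $l$ and a bounded $f$. Each $h\in\cH$ is reproduced by a
view in $\{1,2\}\setminus\{l\}$. So \eqref{eq:moment} gives
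\[
\int E_l'f\cdot Jh\,d\rho'=\int E_lf\cdot h\,d\rho=\int JE_lf\cdot Jh\,d\rho' .
\]
Since $J\cH$ is dense, $JE_lf=E_l'f$.

\emph{Step 3: products.} Let $\mathcal A$ be the set of $g\in L^\infty(\rho)$ such that $Jg$ is
bounded and $J(g\phi)=Jg\cdot J\phi$ for all $\phi\in L^2(\rho)$. For such $g$, multiplication by
$g$ and multiplication by $Jg$ are unitarily equivalent, so $\|Jg\|_\infty=\|g\|_\infty$. The set
$\mathcal A$ is an algebra containing the constants. By this norm identity and the continuity of
$J$ on $L^2$, it is closed under bounded pointwise limits.

Let $g=E_3f$ with $f$ bounded. By Step 2, $Jg=E_3'f$ is bounded. For $h_1,h_2\in\cH$,
\eqref{eq:moment} gives
\[
\int Jh_1\cdot Jh_2\cdot Jg\,d\rho'=\int h_1h_2g\,d\rho .
\]
By density, $g\in\mathcal A$. Every function reproduced by $Y_3$ is a pointwise limit of such
functions $g$, by truncation of $f$. So these functions generate the whole $\sigma$-algebra, and
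the monotone class theorem gives $\mathcal A=L^\infty(\rho)$. The same argument applies to
$J'=J^{-1}$, so $J$ maps $L^\infty(\rho)$ onto $L^\infty(\rho')$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bias}}

Condition on $\X_S=z_S$ as in Lemma~\ref{lem:condition}. The events $\{X_i\neq0\}$ and
$\{X_j\neq0\}$ are independent given $U$. By (B2), their conditional probabilities $a_i(U)$ and
$a_j(U)$ are strictly increasing. The covariance of their indicators is
\[
\tfrac12\iint\{a_i(u)-a_i(\tilde u)\}\{a_j(u)-a_j(\tilde u)\}\,\rho(du)\rho(d\tilde u).
\]
It is positive, because $\rho$ is equivalent to $\mu$ and hence is not a point mass. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Take two models as in (a). They have the same measures $\nu_v$. Neighbourhoods refer to the graph
$H\cup H'$, whose degree is at most $2\Delta$. Two sets are \emph{apart} if they are disjoint and
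no edge joins them. Let $V$ be the set of genes that are exceptional in neither model. A
\emph{panel} is a subset of $V$ of size $q$.

The closed neighbourhood of a panel has at most $q(2\Delta+1)$ genes, and
$|V|\ge2q(2\Delta+1)+q$. Therefore:
\begin{equation}\label{eq:apart}
\text{for any two panels, possibly equal, there is a panel apart from both.}
\end{equation}
A \emph{configuration} is a triple $(K_1,K_2,K_3)$ of mutually apart sets, where $K_1$ and $K_2$
are panels and $K_3$ is a panel together with at most one more gene. By \eqref{eq:apart}, every
panel, and every pair of apart panels, extends to a configuration. Every gene $v\notin V$ also
lies in one. Indeed, in that case $r>0$, so at least $q(4\Delta+3)$ genes of $V$ are not adjacent
to $v$. Choose three mutually apart panels among them and add $v$ to the third.

\emph{Step 1: local identification.} Fix a configuration, and let $W$ be the set of neighbours of
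$K_1\cup K_2\cup K_3$ outside that union. Together these sets contain at most
$(3q+1)(2\Delta+1)$ genes. By (B3), the vectors $\Z_{K_1},\Z_{K_2},\Z_{K_3}$ are independent given
$\Z_W$ in both models. For almost every $z_W$, the two models give the same law to
$(\X_{K_1},\X_{K_2},\X_{K_3})$ conditionally on $\X_W=z_W$. By Lemma~\ref{lem:condition} and
(B4), both representations of this law satisfy the hypotheses of Lemma~\ref{lem:three}. Since
$\rho$ and $\rho'$ are equivalent to $\mu$ and $\mu'$, we obtain a norm-preserving algebra
isomorphism $J:L^\infty(\mu)\to L^\infty(\mu')$.

Let $v$ belong to the configuration, and let $B$ be a Borel set of nonzero values. Under the
conditioning,
\[
\Pr(X_v\in B\mid U)=\int_Ba(z)\,\bar\pi_v(z,U)\,\nu_v(dz),\qquad a(z)=P(z\mid z_W)\,c_v(z)>0 .
\]
This is a Bochner integral in $L^2(\rho)$, and $J$ maps it to the corresponding integral in the
second model. As $B$ is arbitrary, $a(z)J\bar\pi_v(z,\cdot)=a'(z)\bar\pi_v'(z,\cdot)$ for almost
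every $z$. Taking $L^\infty$ norms gives $a(z)=a'(z)$. Hence
\begin{equation}\label{eq:curves}
J\bar\pi_v(z,\cdot)=\bar\pi_v'(z,\cdot)\qquad\text{for $\nu_v$-almost every }z .
\end{equation}

\emph{Step 2: all local maps coincide.} Suppose that two maps from Step 1 satisfy
\eqref{eq:curves} for all genes of the same panel $K$. Let $\mathcal G$ be the $\sigma$-algebra
generated by the null sets and the curves of $K$ on which the two maps agree. Both maps are
multiplicative and continuous for bounded convergence in measure. By the monotone class theorem,
they agree on $L^\infty(\mathcal G)$. Integrals of these curves lie in the closed subspace
$L^2(\mathcal G)$, so the elements of $\cH_K$ are $\mathcal G$-measurable. By (B4), $\cH_K$ is
complete. Thus $\mathcal G$ is the whole $\sigma$-algebra and the two maps are equal.

Each panel $K$ therefore determines one map $J_K$, whatever the configuration and the value
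$z_W$. Apart panels have the same map, because they lie in a common configuration. By
\eqref{eq:apart}, all panels have the same map $J$. Every gene lies in some configuration, so this
$J$ satisfies \eqref{eq:curves} for every gene.

\emph{Step 3: removing the tilt.} Fix a configuration. Choose $z_W$ for which Step 1 applies and
\eqref{eq:curves} holds at each $z_w$. With $b$ as in Lemma~\ref{lem:condition}, we have $Jb=b'$.
Since $J$ carries integrals under $\rho$ to integrals under $\rho'$, there is a constant $C$ with
\[
\int\phi\,b\,d\mu=C\int J\phi\cdot b'\,d\mu'\qquad\text{for all }\phi\in L^\infty(\mu).
\]
Take $\phi=\psi/(b+\varepsilon)$ with $\psi$ bounded, so that $J\phi=J\psi/(b'+\varepsilon)$. Let
$\varepsilon\downarrow0$. As $b$ and $b'$ are positive, dominated convergence gives
$\int\psi\,d\mu=C\int J\psi\,d\mu'$. The choice $\psi=1$ gives $C=1$. The choice
$\psi=\prod_{v\in A}\bar\pi_v(z_v,\cdot)$ gives $m_A=m_A'$ almost everywhere. This proves (a).

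For (b), we have $T_A^\circ=P_A\prod_{v\in A}c_v$, and the positive factors $c_v$ cancel. So the
right side of \eqref{eq:test} is equivalent to $P_{ijS}P_S=P_{iS}P_{jS}$ almost everywhere.
Conditional independence implies this identity, and (B5) gives the converse. \qed

\subsection{Proof of Proposition~\ref{prop:sparse}}

In the first model, let the genes be independent with support $\mathbb N_0$. Let $U$ be uniform
on $(0,1)$ and $\pi_v(z,u)=1-(1-u)^z$. By Example~\ref{ex:capture}, (B1)--(B5) hold.

In the second model, let $\Z'$ have the law of $\X$, with $U'$ constant and no dropouts. This law
has full support, and (B3) holds with the complete graph. By the proof of
Proposition~\ref{prop:bias}, the events $\{Z_i'\ne0\}$ and $\{Z_j'\neq0\}$ are positively
correlated given any nonzero values of $\Z_S'$. So no CI relation holds, and (B5) is satisfied.
\qed

\subsection{Proof of Theorem~\ref{thm:impossible}}

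Let $\Z'$ have independent coordinates with support $\mathbb N_0$. Obtain the law of $\Z$ by
changing only the joint law of the first two genes. Multiply the probability of $(1,1)$ by
$1+\eta$, and adjust those of $(0,1)$, $(1,0)$ and $(0,0)$ to preserve the marginals. For small
$\eta>0$, both laws have full support and satisfy (B3) with $\Delta=1$. They satisfy (B5) once all
positive values are detectable.

An \emph{assignment} $\alpha$ gives positive values $z_A$ to a possibly empty set $A$ of genes.
Put $\Pi_\alpha=\prod_{v\in A}\pi_v(z_v,\cdot)$. Let $\gamma(\alpha)=1+\eta$ if $\alpha$ assigns
$z_1=z_2=1$, and $\gamma(\alpha)=1$ otherwise. By inclusion--exclusion, the observed laws agree
if
\begin{equation}\label{eq:match}
\gamma(\alpha)\int_0^1\Pi_\alpha=\int_0^1\Pi_\alpha'\qquad\text{for all }\alpha .
\end{equation}

Enumerate the pairs $(v,z)$ with $z\geq1$, beginning with the $2p$ pairs that have $z\le2$. We
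choose the curves $\pi=\pi_v(z,\cdot)$ and $\pi'=\pi_v'(z,\cdot)$ in this order, maintaining
\eqref{eq:match} for the assignments made of pairs already treated. In each model, every new curve
will have degree greater than the sum of the earlier degrees. The products $\Pi_\alpha$ then have
distinct degrees and are linearly independent, and so are the $\Pi'_\alpha$.

The new conditions at the pair $(v,z)$ are
\begin{equation}\label{eq:step}
\gamma(\alpha\cup\{(v,z)\})\int_0^1\pi\,\Pi_\alpha=\int_0^1\pi'\,\Pi_\alpha',
\end{equation}
where $\alpha$ ranges over the finitely many assignments that are made of earlier pairs and do not
involve $v$. The Gram matrix of these $\Pi_\alpha'$ is invertible. So any pair $(\pi,\pi')$
becomes a solution after adding to $\pi'$ a unique linear combination of the $\Pi_\alpha'$. The
same is true with the two models exchanged.

\emph{The pairs with $z\le2$.} Take $\pi(u)=(2+u+u^N)/5$, where $N\ge2$ exceeds the sum of the
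earlier degrees. Let $\pi'$ be $\pi$ plus the correction just described. It has degree $N$. By
induction, these finitely many corrections are continuous in $\eta$ and vanish at $\eta=0$. Fix
$\eta>0$ so small that all these curves take values in $(0,1)$ and have positive derivative on
$[0,1]$.

\emph{The pairs with $z\ge3$.} The system \eqref{eq:step} is linear and homogeneous in
$(\pi,\pi')$. Since $\gamma(\alpha\cup\{(v,z)\})=\gamma(\alpha\cup\{(v,2)\})$, the pair
$(\pi_v(2,\cdot),\pi_v'(2,\cdot))$ is a solution. Let $g_1,g_2,\dots$ list the polynomials with
rational coefficients, each infinitely often.

For $z=2n+1$, put $g=g_n+u^N/n$ with $N$ large, and choose a polynomial $g'$ such that $(g,g')$
solves \eqref{eq:step}. Add to $g'$ a shifted Legendre polynomial of large degree. It is
orthogonal to the $\Pi_\alpha'$, so the pair remains a solution. Set
\[
\pi=\kappa\{g+C\pi_v(2,\cdot)\},\qquad \pi'=\kappa\{g'+C\pi_v'(2,\cdot)\}.
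\]
For large $C$ and then small $\kappa>0$, both curves are strictly increasing with values in
$(0,1)$. They satisfy \eqref{eq:step} and the degree requirement. For $z=2n+2$, do the same with
the two models exchanged.

For every $v$ and $n$, each of $\cH_v$ and $\cH_v'$ now contains a polynomial within $1/n$ of
$g_n$ in the uniform norm. Both spaces thus contain a dense subset of $C[0,1]$, so they are
complete. \qed

\subsection{Proof of Theorem~\ref{thm:infinite}}

Fix $v$ and $z\ge1$, and let $\Delta$ bound the degree. Pass to a subsequence in (C3) along which
the convergence is almost sure and the closed neighbourhoods of the $k_n$ are disjoint. Let $I_n$
indicate that all neighbours of $k_n$ read $1$. Let $a_n\ge\varepsilon_z$ be the probability that
$Z_{k_n}=z$ given that all its neighbours have expression $1$. Put
$S_n=I_n\one(X_{k_n}=z)/a_n$.

Let $\mathcal F_n$ be generated by $U$ and by the expressions and dropouts in the closed
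neighbourhoods of $k_1,\dots,k_{n-1}$. By (B1), (C1) and (C2),
\[
\E[S_n-I_n\pi_{k_n}(z,U)\mid\mathcal F_n]=0,\qquad
\E[I_n\mid\mathcal F_n]\ge\Bigl(\varepsilon_1\inf_w\pi_w(1,U)\Bigr)^{\Delta}>0 .
\]
The strong law for bounded martingale differences gives $\liminf_N N^{-1}\sum_{n\le N}I_n>0$ and
\[
\Psi:=\lim_{N\to\infty}\frac{\sum_{n\le N}S_n}{\sum_{n\le N}I_n}=\pi_v(z,U)
\qquad\text{almost surely.}
\]
Here $\Psi$ is a function of $\X$, and up to null sets it does not depend on any finite set of
coordinates. A second model gives a function $\Psi'$ of $\X$ in the same way.

Let $W$ be the set of neighbours of $v$ in either graph, and let $B$ be the event that all genes
in $W$ read $1$. On $B$, the conditional probability of $X_v=z$ given all other readings equals
$a\Psi$ in the first model and $a'\Psi'$ in the second, for positive constants $a$ and $a'$. So
$a\Psi=a'\Psi'$ almost surely on $B$. The event $\{a\Psi\neq a'\Psi'\}$ is determined by the
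readings outside $W$, and given those readings $B$ has positive probability. Hence this event is
null.

Thus $\Psi/\|\Psi\|_\infty=\Psi'/\|\Psi'\|_\infty$ almost surely, for every $v$ and $z$. Taking
expectations of products gives $m_A=m_A'$. The equivalence \eqref{eq:test} follows as in
Theorem~\ref{thm:main}(b). \qed

\subsection{Proof of Theorem~\ref{thm:arbitrary}}

Take two such models, with exceptional sets $I$ and $I'$, and work in $H\cup H'$. Fix a gene $v$
with closed neighbourhood $N$. At most $2r(2\Delta+1)$ genes are within distance one of
$I\cup I'$, and at most $4\Delta^2+1$ are within distance two of $v$. At least $q(4\Delta+3)$
genes remain. Choose three mutually apart panels $K_1,K_2,K_3$ among them, and let $W$ be the set
of their neighbours outside the panels. The panels and $W$ are disjoint from $N\cup I\cup I'$.

Condition on $\X_W=z_W$. By (B3), (B1$'$) and Lemma~\ref{lem:condition}, the three views
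$\X_{K_1}$, $\X_{K_2}$ and $\X_{K_3\cup N}$ are independent given the hidden factor in both
models. Lemma~\ref{lem:three} applies for $\nu_W$-almost every $z_W$. Let $A\subseteq N$, and let
$C$ be a Borel set of vectors with no zero entry. Since $J$ preserves $L^\infty$ norms, the number
\begin{equation}\label{eq:sup}
\operatorname*{ess\,sup}_u\ \Pr(\X_A\in C\mid U=u,\ \Z_W=z_W)
\end{equation}
is the same in both models.

We claim that \eqref{eq:sup} equals $\Pr(\Z_A\in C\mid\Z_W=z_W)$. It is no larger, because
$\X_A\in C$ implies $\Z_A\in C$, and $U\indep\Z$. For the other direction, use (B6) to choose sets
$B_n$ with $\mu(B_n)>0$ and $\Pr(\X\ne\Z\mid U\in B_n)\le2^{-n}$. Since $U\indep\Z$, the variables
$\Pr(\X\neq\Z\mid U\in B_n,\Z_W)$ have summable means. They therefore tend to zero almost surely,
which proves the claim for almost every $z_W$ and all $A$ and $C$.

By inclusion--exclusion, the law of $\Z_N$ given $\Z_W=z_W$ is the same in both models. By (B2),
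for almost every $z_W$ this law is equivalent to the product of the marginal laws of the genes in
$N$, in each model. By (B3), its conditional law of $Z_v$ given $\Z_{N\setminus\{v\}}$ is the law
of $Z_v$ given all other genes.

As $v$ was arbitrary, the two laws of $\Z$ are equivalent to a common product measure and have the
same full conditionals. We finish by the standard argument for positive densities \cite{besag}.
For each $v$, the ratio of the two densities is almost everywhere equal to a function that does
not depend on $z_v$. It is therefore constant, and so equal to $1$. \qed

\end{document}
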